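# How Much Partial Optimality Does the Preordering Problem Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Partial optimality conditions for the NP-hard preordering problem fix some of its binary variables, and they are compared by the fraction of variables they fix. We ask how small this fraction can be if the remaining problem is to be solvable in polynomial time. When variables are counted after contracting equivalent elements, the answer is $2/7$. For any $\varepsilon>0$, *every* way of fixing at most a fraction $2/7-\varepsilon$ leaves an NP-hard problem and, unconditionally, a polytope of extension complexity $2^{n^{\Omega(1)}}$. On the other hand, one explicit way of fixing slightly less than $2/7$ leaves a problem that we solve in polynomial time. If only zeros or only ones are fixed, the threshold is $1/2$.

## 1 Introduction

In the preordering problem, every ordered pair of distinct elements of a finite set has a real value, and a reflexive and transitive relation of maximum total value is sought. Stein, Irmai and Andres (2026) attack this problem by fixing variables in agreement with an optimal solution. Their cut conditions fix variables to 0, and their join condition fixes variables to 1. They propagate these decisions, contract elements found to be equivalent, and report the percentage of variables fixed.

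We ask at which percentage the remaining problem can first become easy. We allow the most favorable choice of variables and labels, so our lower bounds apply to all partial optimality conditions, known or not. The thresholds are as follows.

| Labels fixed | Threshold | Attained by |
|---|---|---|
| Only 0 | $1/2$ | two antichains |
| Only 1 | $1/2$ | one chain |
| Both 0 and 1 | $2/7$ | four chains with sizes in ratio $4:1:1:1$ |

Below the threshold, the remaining problem is hard however the fixed variables are arranged (Thm. 4.7). At the threshold, it can be easy (Prop. 5.1 and Thm. 5.2). The gap between $1/2$ and $2/7$ is a quantitative sense in which fixing zeros and fixing ones complement each other. The proofs are collected in App. A.

### 1.1 Problem statement

Let $V$ be a set of $n$ elements and $P_V$ the set of ordered pairs of distinct elements. Let $X_V\subseteq\{0,1\}^{P_V}$ be the set of characteristic vectors of preorders on $V$. For $x\in X_V$, we write $p\lesssim q$ if $p=q$ or $x_{pq}=1$.

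For a partial function $\hat x$ from $P_V$ to $\{0,1\}$, the set $X_V[\hat x]$ of *completions* consists of those $x\in X_V$ that extend $\hat x$. We call $\hat x$ *maximally specific* if it has a completion and its domain contains every pair on which all completions agree. For $c\in\mathbb{Q}^{P_V}$, the remaining problem is
$$\mathrm{POP}_{V,c}[\hat x]\colon\qquad \max\Big\{\sum_{pq\in P_V}c_{pq}x_{pq}\ \Big|\ x\in X_V[\hat x]\Big\}.$$

**Definition 1.1.** A maximally specific $\hat x$ is *contracted* if there is no $pq\in P_V$ with $\hat x_{pq}=\hat x_{qp}=1$. Its *fixed fraction* is $\rho(\hat x):=|\operatorname{dom}\hat x|/|P_V|$.

Propagation and contraction take polynomial time and give an equivalent problem (Stein et al., 2026). It is necessary to count after contraction. Otherwise, $k$ large equivalence classes would give a fixed fraction of about $1/k$, although only $k(k-1)$ distinct variables remain.

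We write $\operatorname{xc}(\hat x)$ for the extension complexity of $\operatorname{conv}X_V[\hat x]$. This is the least number of inequalities in a linear system whose solution set projects onto that polytope.

## 2 Related Work

NP-hardness of the unconstrained problem is due to Wakabayashi (1998) and, for values $\pm1$, to Weller et al. (2012). Partial optimality conditions are given by Böcker et al. (2009) and Stein et al. (2026). The latter also introduce the constrained problem, and we use their notation. We know of no earlier hardness result that holds for all constraints up to a given density.

Closest to our tractable cases is the work of Ganter, Meschke and Mühle (2011), who show that the ways of merging two preorders on disjoint sets form a distributive lattice. Our example with only zeros is such a merging problem. Mühle (2012) counts mergings of two chains and notes that distributivity fails for three. Prop. 4.3 shows that merging three chains optimally is NP-hard. Describing a relation by positions in chains, as we do in Thm. 5.2, follows Daskalakis et al. (2011). Flow formulations of other order polytopes are given by Davis-Stober et al. (2018).

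Sets of variables whose assignment makes an instance easy are known as backdoors (Williams et al., 2003). Hardness that survives changes to an instance is studied for random deletions by Bennett et al. (2016) and for changes chosen by the solver by Bonnet (2026). In our setting, the restriction is chosen first and the objective afterwards.

Our density argument uses the minimum degree theorem of Andrásfai, Erdős and Sós (1974) and supersaturation (Erdős and Simonovits, 1983). Lemma 4.5(2) is a weak form of a theorem of Brown and Harary (1970).

## 3 Representing Graphs

Throughout, $\hat x$ is contracted. A pair $pq$ is a *one*, a *zero* or *open* according to whether $\hat x_{pq}$ is 1, 0 or undefined. The ones form a strict partial order $<$, to which the words chain and antichain refer. By the characterization of maximal specificity of Stein et al. (2026),
$$pq \text{ is a zero},\quad p\le p',\quad q'\le q\quad\Longrightarrow\quad p'q'\text{ is a zero}.\tag{1}$$
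We call $\{p,q\}$ *free* if both $pq$ and $qp$ are open. Given $U\subseteq V$ and a set of arcs in $P_U$, the relation they *generate* is the transitive closure of these arcs together with the ones in $P_U$.

**Lemma 3.1.**

1. If a generated relation on $U$ contains no zero, it is the restriction of a completion of $\hat x$.
2. Let $A,B\subseteq V$ be disjoint and non-empty. If all pairs in $A\times B$ are open and all pairs in $B\times A$ are ones, then neither $P_A$ nor $P_B$ contains a zero.

A *test graph* is a planar graph $G=(N,E)$ of maximum degree at most 3. We use three known facts.

- Computing the stability number $\alpha(G)$ of a test graph is NP-hard (Garey and Johnson, 1977).
- For every $k$, there is a test graph with $O(k^2)$ nodes whose stable set polytope $\mathrm{STAB}(G)$ has extension complexity $2^{\Omega(\sqrt k)}$ (Avis and Tiwary, 2015, Sec. 3.4).
- A test graph can be drawn in polynomial time in a square grid of polynomial size, with nodes as grid points and edges as internally disjoint grid paths (Valiant, 1981; Tamassia and Tollis, 1989).

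Below, $[\cdot]$ is the indicator of a statement.

**Definition 3.2.** Affine functions $g_0$ and $(g_v)_{v\in N}$ with integer coefficients form a *representation* of $G$ if:

- **(R1)** Every completion satisfies $g_v\le1$ for all $v\in N$, and $g_0\le-|\{uv\in E\mid g_u=g_v=1\}|$.
- **(R2)** For every stable set $I$, some completion satisfies $g_0\ge0$ and $g_v\ge[v\in I]$ for all $v\in N$.

**Lemma 3.3.** For any representation of $G$, the maximum of $g_0+\sum_v g_v$ over $X_V[\hat x]$ is $\alpha(G)$. Moreover, the extension complexity of $\mathrm{STAB}(G)$ is at most $\operatorname{xc}(\hat x)+2|N|$.

When we say that $\hat x$ *represents* $G$, we also mean that the representation is computed in polynomial time and that every variable has a coefficient in $\{-3,\dots,3\}$ in $g_0+\sum_v g_v$.

## 4 Hardness Conditions

We give four conditions under which $\hat x$ represents large test graphs. Then we show that one of them holds whenever few variables are fixed.

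### 4.1 Antichain Conditions

**Proposition 4.1.** For every $\eta>0$, there is a $\gamma>0$ such that the following holds for large $\ell$. Let $S$ be an antichain of size $\ell$ with at least $\eta\ell^2$ open pairs. Let $p_1,\dots,p_4\notin S$ be distinct elements, called *hubs*, such that $p_js$ is open and $sp_j$ is not a one, for all $j$ and all $s\in S$. Then $\hat x$ represents every test graph with at most $\ell^\gamma$ nodes.

**Proposition 4.2.** Let $A,B$ be chains and $W$ an antichain, pairwise disjoint and of size $\ell$. Suppose that all pairs in $A\times B$ are open, that the pairs in $B\times A$ are all ones or all not ones, and that all pairs between $W$ and $A\cup B$ are free. Then $\hat x$ represents every test graph with at most $\ell/2$ nodes.

### 4.2 Chain Conditions

In this subsection, $\gamma>0$ is an absolute constant and $\ell$ is large. Both constructions wind the diagonals of a grid around a bounded number of chains.

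**Proposition 4.3.** Suppose there are three disjoint chains of size $\ell$ such that all pairs between different chains are free. Then $\hat x$ represents every test graph with at most $\ell^\gamma$ nodes.

A *side* of size $\ell$ is one of the following:

- a chain of size $\ell$ that contains no zero;
- three disjoint chains $S,Z,T$ of size $\ell$ such that all pairs in $S\times Z$, $Z\times T$ and $S\times T$ are open and there are no ones between different chains.

**Proposition 4.4.** Suppose there are two disjoint sides of size $\ell$ such that all pairs between the sides are free. Then $\hat x$ represents every test graph with at most $\ell^\gamma$ nodes.

### 4.3 Density Conditions

An *open triple* is a triple $pqr$ such that $pq$, $qr$ and $pr$ are open. A *core* consists either of three pairwise free elements, or of two disjoint open triples such that all nine pairs between them are free.

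**Lemma 4.5.** Let $U\subseteq V$ and $k:=|U|$.

1. If $U$ has more than $\frac57k(k+1)$ open pairs, it contains a core.
2. If $U$ has more than $\frac12k(k+1)$ open pairs, it contains an open triple.

The *type* of a tuple of distinct elements records, for each ordered pair of positions, whether the pair is a zero, a one or open. The next lemma expands a frequent type into chains and antichains of polynomial size.

**Lemma 4.6.** Fix $h$, and suppose that $\Omega(n^h)$ tuples of length $h$ have the same type. For large $n$, we can find in polynomial time disjoint *blocks* $B_1,\dots,B_h$ of size $\Theta(n^{1/5})$, each a chain or an antichain, such that:

1. Between any two blocks, ones occur in at most one direction.
2. There is a set $R$ of density $\Omega(1)$ in the product of the antichain blocks such that every tuple in $B_1\times\dots\times B_h$ whose antichain coordinates lie in $R$ has the given type. In particular, if all blocks are chains, every tuple has this type.

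**Theorem 4.7.** For every $\varepsilon>0$, there are $\delta>0$ and $n_0$ with the following property. Let $n\ge n_0$, and let $\hat x$ be contracted. Suppose that $\rho(\hat x)\le\frac27-\varepsilon$, or that $\rho(\hat x)\le\frac12-\varepsilon$ and $\hat x$ has only zeros or only ones. Then:

1. From $\hat x$ and any test graph $G$ with at most $n^\delta$ nodes, we can compute in polynomial time $c\in\{-3,\dots,3\}^{P_V}$ and $K\in\mathbb Z$ such that the optimal value of $\mathrm{POP}_{V,c}[\hat x]$ is $K+\alpha(G)$.
2. $\operatorname{xc}(\hat x)\ge2^{n^\delta}$.

Thus, for every polynomial-time constructible sequence of such partial functions, one for each large $n$, the remaining problem is NP-hard. For an arbitrary sequence, it has no polynomial-size circuits unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.

## 5 Algorithms

The constants in Thm. 4.7 are best possible. We call a family of partial functions *tractable* if $\mathrm{POP}_{V,c}[\hat x]$ can be solved in polynomial time for all $c$ and $\operatorname{xc}(\hat x)$ is polynomial in $n$.

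### 5.1 Fixing Only Zeros or Only Ones

**Proposition 5.1.** The following families are tractable.

1. $V$ is split into two equal halves, all pairs within a half are zeros, and all other pairs are open. Here, $\rho(\hat x)<1/2$.
2. $V$ is a chain, and all backward pairs are open. Here, $\rho(\hat x)=1/2$.

### 5.2 Fixing Zeros and Ones

Let $V$ consist of a chain $C$ of size $4m$ and chains $A_0,A_1,A_2$ of size $m$. Define $\hat x^{(m)}$ by the table below. Rows give the first element of a pair, and $*$ means open. A diagonal entry gives the label of the forward pairs and then that of the backward pairs.

| | $C$ | $A_0$ | $A_1$ | $A_2$ |
|---|---|---|---|---|
| $C$ | $1/*$ | $*$ | $*$ | $*$ |
| $A_0$ | $*$ | $1/0$ | $*$ | $0$ |
| $A_1$ | $*$ | $0$ | $1/0$ | $*$ |
| $A_2$ | $*$ | $*$ | $0$ | $1/0$ |

The ones form a strict partial order and (1) holds, so $\hat x^{(m)}$ is maximally specific and contracted. It has $\binom{4m}{2}+24m^2+3m^2$ open pairs. Hence
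$$\rho(\hat x^{(m)})=\frac{14m-5}{49m-7}<\frac27 .$$

**Theorem 5.2.** The family $(\hat x^{(m)})_{m\ge1}$ is tractable.

We describe a completion by four sequences and sweep these with a bounded number of heads. The difficulty is that the relation between $A_i$ and $A_{i+1}$ can couple two distant parts of $C$. Because the zeros between the chains $A_i$ are arranged cyclically, the six coupled parts are disjoint, and the heads can be synchronized.

## 6 Conclusion

Unless P = NP, fixing variables can make the preordering problem tractable only once their fraction reaches $2/7$ asymptotically, and this fraction can suffice. For polynomial-size linear programs, the same threshold holds unconditionally. With a single label, both thresholds are $1/2$.

These statements concern the remaining feasible set with arbitrary values. A particular value vector can be easy below the threshold, and a badly placed set of fixed variables can leave a hard problem far above it. We have not optimized the exponent in Thm. 5.2. The corresponding threshold for partial ordering remains open.

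## A Proofs

### Proof of Lemma 3.1

(1) Let $y$ be the generated relation, made reflexive. Put $p\lesssim q$ if $p\le q$, or if there are $p',q'\in U$ with $p\le p'$, $y_{p'q'}=1$ and $q'\le q$. As $y$ is transitive and contains $\le$ on $U$, this is a preorder that restricts to $y$. It contains all ones. If it contained a zero $pq$, then $p'q'$ would be a zero in $y$, by (1).

(2) Let $a,a'\in A$ and $b,b'\in B$, so that $b<a$. By (1), a zero $a'a$ would make $a'b$ a zero, and a zero $bb'$ would make $ab'$ a zero. ∎

### Proof of Lemma 3.3

For a completion, let $I:=\{v\mid g_v=1\}$. By (R1) and integrality, $g_0+\sum_v g_v$ is at most $|I|$ minus the number of edges within $I$. This is at most $\alpha(G)$, and (R2) shows that $\alpha(G)$ is attained.

The equation $g_0=0$ defines a face of $\operatorname{conv}X_V[\hat x]$. At each vertex of this face, $(g_v)_v$ is bounded above by the characteristic vector of a stable set. Together with (R2), this gives
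$$\mathrm{STAB}(G)=\{y\mid \exists x\in\operatorname{conv}X_V[\hat x]\colon\ g_0(x)=0,\ \ 0\le y_v\le g_v(x)\text{ for all }v\}.\qquad∎$$

### Proof of Props. 4.1 and 4.2

**The common construction.** We will choose a proper coloring $\kappa$ of $G$ by positive integers, and distinct elements $p_j$ for the colors, $q_v$ for the nodes and $w_e$ for the edges. Write every edge as $e=uv$ with $\kappa(u)<\kappa(v)$. Define
$$g_v:=x_{p_{\kappa(v)}q_v},\qquad g_0:=\sum_{e\in E}(h_e-2),$$
$$h_e:=\big(x_{p_{\kappa(u)}q_v}+x_{q_vw_e}-x_{p_{\kappa(u)}w_e}\big)+x_{q_uw_e}-x_{p_{\kappa(v)}w_e}.$$
The bracket is at most 1 by transitivity, so $h_e\le2$. If $g_u=g_v=1$, then $x_{q_uw_e}\le x_{p_{\kappa(u)}w_e}$ and $x_{q_vw_e}\le x_{p_{\kappa(v)}w_e}$, so $h_e\le1$. This proves (R1).

Let $I$ be stable. Give $p_j$ the rank $2j$ and $q_v$ the rank $2\kappa(v)-1+[v\in I]$. Choose the arc $p_jq_v$ whenever it does not decrease the rank. For each edge $e=uv$:

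- If $u\notin I$, choose the arc $q_uw_e$ and give $w_e$ the rank $2\kappa(u)-1$.
- If $u\in I$, then $v\notin I$. Choose $q_uw_e$ and $q_vw_e$, and give $w_e$ the rank $2\kappa(v)-1$.

No chosen arc decreases the rank. We will ensure:

$(*)$ None of the ones among the chosen elements decreases the rank, and the generated relation contains no zero.

Then Lemma 3.1(1) gives a completion in which no related pair of chosen elements decreases the rank. In the first case above, two positive terms of $h_e$ are 1 and both negative terms vanish. In the second case, all three positive terms are 1 and the last term vanishes. Hence $h_e\ge2$. Also $g_v\ge[v\in I]$, so (R2) holds.

**The elements for Prop. 4.1.** Color $G$ greedily with four colors. Number the hubs along a linear extension of $<$.

Consider the digraph of open pairs in $S$. At least $\eta\ell/2$ elements have out-degree at least $\eta\ell/2$. Let $k:=\lceil4/\eta\rceil$, and call two of these elements *close* if they have at least $\ell/k^2$ common out-neighbors. Among any $k$ of them, two are close. Otherwise, their out-neighborhoods would cover at least $2\ell-\binom k2\ell/k^2>\ell$ elements.

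A graph with at least $t^k$ nodes and no stable set of size $k$ has a clique of size $t$, and the proof by Erdős and Szekeres (1935) finds it in polynomial time. So we obtain $\lfloor(\eta\ell/2)^{1/k}\rfloor$ pairwise close elements. Put $\gamma:=1/(2k)$ and choose the $q_v$ among them. Choose the $w_{uv}$ greedily as unused common out-neighbors of $q_u$ and $q_v$.

The only ones among the chosen elements are between hubs, and they increase the rank. Every other generated pair leads from a hub to $S$ or is a chosen arc $q_vw_e$, so it is open. Thus $(*)$ holds.

**The elements for Prop. 4.2.** Let $N=\{1,\dots,|N|\}$ and $\kappa(v):=v$. Choose the $w_e$ in $W$.

If $B\times A$ contains no ones, choose $p_1<p_2<\cdots$ in $A$ and $q_1<q_2<\cdots$ in $B$. Every generated pair is a one, lies in $A\times B$, or leads from $A\cup B$ to $W$.

Otherwise, $A$ contains no zero, by Lemma 3.1(2). Choose $q_1<p_1<q_2<p_2<\cdots$ in $A$. Every generated pair lies within $A$ or in $A\times W$. In both cases, $(*)$ holds.

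Finally, each variable occurs at most three times in $g_0+\sum_vg_v$, because $G$ has maximum degree at most 3. ∎

### A grid construction for Props. 4.3 and 4.4

Draw $G$ in a grid, scale the drawing by 4, and leave a margin around it. The drawing is now an induced subgraph of the grid. Call its grid edges *wires* and its grid points *junctions*.

The point $(i,j)$ belongs to *layer* $i+j$. Order all points by layer and then by $i$. Direct every grid edge toward the higher layer. The edges between two consecutive layers form a zigzag path, and we order them along it. Thus they do not cross: both endpoints are non-decreasing in this order.

Junctions with both coordinates divisible by 4 are *OR junctions*. All others are *AND junctions*, with one exception: if the path of an edge $e\in E$ would contain an even number of AND junctions, we turn the midpoint of one of its scaled segments into an OR junction. Consequently:

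- All nodes of $G$ are OR junctions, and no two OR junctions are adjacent in the grid.
- Every AND junction has one entering wire and one leaving wire.
- The path of $e$ has an odd number $2k_e-1$ of AND junctions.

Given a set $F$ of *active* wires, an OR junction *fires* if at least one of its wires is active. An AND junction *fires* if both of its wires are active.

**Lemma A.1.** Suppose that affine functions $\omega_f$ for the wires and $\psi_J$ for the junctions have integer coefficients and satisfy:

- **(G1)** For every completion, $\omega_f\le1$ for all $f$. Moreover, with $F:=\{f\mid\omega_f=1\}$, we have $\psi_J\le-[J\text{ fires}]$ for all $J$.
- **(G2)** For every $F$, some completion satisfies $\omega_f\ge[f\in F]$ and $\psi_J\ge-[J\text{ fires}]$ for all $f$ and $J$.

Let $h_e$ be the sum of these functions over the wires and interior junctions of the path of $e$. Then $g_v:=1+\psi_v$ and $g_0:=\sum_e(h_e-k_e)$ form a representation of $G$.

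*Proof.* The AND junctions divide the path of $e$ into $2k_e$ *units*. Call a unit *full* if all its wires are active. Consider the number of active wires in a unit minus the number of firing OR junctions in its interior. It is 1 for a full unit and 0 for a unit without active wires. Otherwise it is at most 0, since each maximal run of $t$ active wires meets at least $t$ interior junctions of the unit.

The AND junction between two full units fires. By (G1), $h_e$ is therefore at most the number of maximal runs of full units. This number is at most $k_e$, and at most $k_e-1$ if neither end unit is full. If $g_v=1$, no wire at $v$ is active. This proves (R1).

Let $I$ be stable. For each edge, start from an endpoint outside $I$ and activate the units numbered $1,3,\dots,2k_e-1$. No AND junction and no node of $I$ fires. Now (G2) gives (R2). ∎

In both applications below, each variable occurs at most once in $g_0+\sum_vg_v$. The number of elements used is polynomial in $|N|$, which determines $\gamma$.

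### Proof of Prop. 4.3

For every grid point $J$, whether a junction or not, create the following elements in this order: a *head* for each entering grid edge, two elements $z_J^-,z_J^+$, and a *tail* for each leaving grid edge. Heads and tails are ordered like their edges. Going through the points in order, place the elements of layer $r$ increasingly in chain $r\bmod3$. Thus, every one among these elements goes forward within a layer or raises the layer by at least 3.

For a wire $f$ with tail $p$ and head $q$, let $\omega_f:=x_{pq}$.

For an AND junction $J$, let $a_J$ be the tail of its entering wire and $b_J$ the head of its leaving wire. Put $\psi_J:=-x_{a_Jb_J}$.

For an OR junction $J$, let $a_J$ be the tail of its first entering grid edge and $b_J$ the head of its last leaving grid edge. Put
$$\psi_J:=x_{a_Jz_J^+}+x_{z_J^-b_J}-x_{a_Jb_J}-2 .$$

**(G1).** Clearly $\omega_f\le1$ and $\psi_J\le0$. If an AND junction fires, then $a_J\lesssim b_J$. If an OR junction has an active entering wire, then $a_J\lesssim z_J^-$, so $x_{z_J^-b_J}\le x_{a_Jb_J}$. If it has an active leaving wire, then $z_J^+\lesssim b_J$, so $x_{a_Jz_J^+}\le x_{a_Jb_J}$. In all three cases, $\psi_J\le-1$.

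**(G2).** Choose the arcs of the active wires, and the arcs $a_Jz_J^+$ and $z_J^-b_J$ for every OR junction. All generated pairs go forward in the order of creation, and zeros only go backward within a chain. So Lemma 3.1(1) applies. It remains to show that $a_J\lesssim b_J$ implies that $J$ fires.

A path from $a_J$ to $b_J$ uses exactly two chosen arcs $f$ and $f'$, and otherwise moves forward within layers. Every chosen arc runs along a grid edge, starting at or before its tail and ending at or after its head. Since grid edges do not cross, $f$ ends at a point not before $J$, and $f'$ starts at a point not after $J$. Hence $f$ ends at $J$ and $f'$ starts at $J$.

Suppose $f=z_K^-b_K$ for an OR junction $K$. Then $K$ is adjacent to $J$, so $J$ is an AND junction. As the drawing is induced, $KJ$ is its entering wire. But then $z_K^-<a_J$, and the path cannot use $f$. Symmetrically, $f'$ is not an arc $a_Kz_K^+$.

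If $J$ is an AND junction, $f$ and $f'$ are therefore active wires. If $J$ is an OR junction and neither is a wire, the path moves from $z_J^+$ back to $z_J^-$, which is impossible. In both cases, $J$ fires. ∎

### Proof of Prop. 4.4

For every junction $J$, create elements in the order
$$t_J,\quad z_J^-,\quad\text{heads of entering wires},\quad\text{tails of leaving wires},\quad z_J^+,\quad s_J .$$
Heads and tails are ordered like their wires, and we call them *ports*. Going through the junctions in order, place even layers increasingly in the first side and odd layers in the second. If a side consists of chains $S,Z,T$, place $s_J$ in $S$, $t_J$ in $T$ and the other elements in $Z$. Thus, every one among these elements goes forward in the order of creation, and it keeps the layer or raises it by at least 2.

For a wire $f$ from $J$ to $J'$ with tail $p$ and head $q$, let
$$\omega_f:=x_{pq}-x_{s_Jq}-x_{pt_{J'}} .$$
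Omitting the index $J$, put $\sigma:=x_{sz^-}$, $\tau:=x_{z^+t}$ and
$$\psi:=\begin{cases}\sigma+\tau-x_{st}-1&\text{for an AND junction,}\\ \sigma+\tau+x_{sz^+}+x_{z^-t}-x_{st}-3&\text{for an OR junction.}\end{cases}$$

**(G1).** If $\omega_f=1$, then $\sigma_J=0$ and $\tau_{J'}=0$, because $z_J^-<p$ and $q<z_{J'}^+$.

At an AND junction, $\sigma=\tau=1$ implies $x_{st}=1$, so $\psi\le0$. If the junction fires, then $\sigma=\tau=0$ and $\psi\le-1$.

At an OR junction, transitivity gives $\sigma+x_{z^-t}-x_{st}\le1$ and $\tau+x_{sz^+}-x_{st}\le1$. Hence $\psi\le\min\{\sigma,\tau\}-1$, as required.

**(G2).** Choose the arcs of the active wires and the following arcs within junctions.

- At an OR junction, choose $sz^+$ and $z^-t$. If it does not fire, also choose $sz^-$ and $z^+t$.
- At an AND junction, choose $sz^-$ if the leaving wire is inactive. Choose $z^+t$ if the leaving wire is active and the entering wire is not.

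No path returns to an earlier junction. Paths within a junction have the following properties, which can be read off from this list.

- **(L1)** If the junction is an AND junction or fires, $s$ does not reach $t$.
- **(L2)** If a leaving wire is active, $s$ reaches no port. If an entering wire is active, no port reaches $t$.
- **(L3)** In a firing OR junction, no port reaches an earlier port.

First, we check that no zero is generated. Zeros can occur only within a side of the form $S,Z,T$. No arc enters $S$ from outside, and no arc leaves $T$. So a generated pair that ends in $S$ or starts in $T$ is a one. A path from $Z$ to $Z$ either ends in a later junction, or stays in one junction and avoids $s$ and $t$. In both cases, its ends form a one. All remaining pairs are open. Thus Lemma 3.1(1) applies.

The chosen arcs and (L1) give $\psi_J\ge-[J\text{ fires}]$. It remains to show that $x_{s_Jq}=x_{pt_{J'}}=0$ for every wire $f$ as above.

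A path from $s_J$ to $q$ uses exactly one active wire $f'$. This wire leads from a junction $K$ not before $J$ to a junction $K'$ not after $J'$. By (L2), $K\ne J$. So $f'$ comes after $f$, and $K'=J'$ because wires do not cross. Now $J'$ has two entering wires and is a firing OR junction. The head of $f'$ comes after $q$, contradicting (L3).

For a path from $p$ to $t_{J'}$, (L2) gives $K'\ne J'$. So $f'$ comes before $f$ and $K=J$, which again contradicts (L3). ∎

### Proof of Lemma 4.5

For $v\in U$, let $f(v)$ be the number of elements of $U$ that form a free pair with $v$. Let $Z(v)$ consist of $v$ and all $u\in U$ such that neither $uv$ nor $vu$ is open, and let $z(v):=|Z(v)|$. Then $v$ lies in exactly $k+f(v)-z(v)$ open pairs.

(1) Repeatedly delete an element that lies in at most $10k/7$ open pairs, where $k$ is the current size. By the hypothesis, this stops at a non-empty set. So we may assume that $f(v)-z(v)>3k/7$ for all $v$.

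If the graph of free pairs has a triangle, we are done. Otherwise we use the theorem of Andrásfai, Erdős and Sós (1974): a triangle-free graph on $k$ nodes with minimum degree greater than $2k/5$ is bipartite. Let the parts $A,B$ have sizes $a\le b$. Then $a>3k/7$, and for $u\in B$ and $v\in A$,
$$(a-f(u))+z(u)<a-\tfrac37k\le\tfrac1{14}k,\qquad z(v)<b-\tfrac37k=\tfrac47k-a .$$

Every set $M$ with $|M|>3\max_{v\in M}z(v)$ contains an open triple. Indeed, we can greedily choose four elements any two of which form an open pair in some direction, and every tournament on four nodes has a transitive triple.

As $b\ge k/2>3k/14$, there is an open triple in $B$. The number of elements of $A$ that form free pairs with all three of its elements exceeds
$$a-3\big(a-\tfrac37k\big)=\tfrac97k-2a>3\big(\tfrac47k-a\big).$$
The last inequality is equivalent to $a>3k/7$. So these elements contain a second open triple, and we have a core.

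(2) In the same way, we may assume that $f(v)>z(v)$ for all $v$. Choose a free pair $\{u,v\}$ with $z(u)\le z(v)$. Since $f(v)>z(u)$, some $w\notin Z(u)$ forms a free pair with $v$. In a suitable order, $u,v,w$ is an open triple. ∎

### Proof of Lemma 4.6

Let $\ell:=\lfloor n^{1/5}\rfloor$. Cut a linear extension of $<$ into $O(\sqrt n)$ intervals of size $O(\sqrt n)$. Any $\ell^2$ elements contain a chain or an antichain of size $\ell$, found by sorting the elements by height. So each interval splits into such blocks and fewer than $\ell^2$ leftover elements.

Only $o(n^h)$ tuples contain a leftover element or two elements of the same interval. By averaging, there are blocks $B_1,\dots,B_h$ from distinct intervals in whose product the tuples of the given type form a set $R$ of density $\Omega(1)$. We find them by exhaustive search. They satisfy (1).

We now remove the chain coordinates from $R$, one at a time. Throughout, $R$ consists of those settings of the remaining coordinates that give the type for *all* choices from the blocks already processed.

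Let $R$ have density at least $\eta$, and let $B_i$ be an unprocessed chain. As $q$ moves up this chain, a pair $pq$ passes through the states zero, open, one in this order, by (1) and transitivity. The pair $qp$ passes through them in reverse order. Hence, for every setting of the other coordinates, the values in $B_i$ that complete it to a member of $R$ form an interval.

For at least a fraction $\eta/2$ of the settings, this interval has at least $\eta\ell/2$ elements. Divide $B_i$ into consecutive segments of size $\lfloor\eta\ell/4\rfloor$, ignoring a remainder. Each such interval contains a segment, and there are $O(1/\eta)$ segments. Replace $B_i$ by the segment contained most often. The new set $R$ again has density $\Omega(1)$. After at most $h$ steps, (2) holds. ∎

### Proof of Thm. 4.7

All implicit constants may depend on $\varepsilon$. We show that $\hat x$ represents all test graphs with at most $n^{\gamma}$ nodes, for some $\gamma>0$. Both claims then follow for sufficiently small $\delta$ from Lemma 3.3 and the bound of Avis and Tiwary.

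We use the following consequence of convexity.

**(C)** Given $\Omega(\ell^3)$ triples $(p,q,r)$ on $O(\ell)$ elements, there are four distinct elements $p$ and $\Omega(\ell^2)$ pairs $(q,r)$ such that all combinations are among the triples.

Indeed, if $(q,r)$ has $d_{qr}$ extensions, then $\sum_{q,r}\binom{d_{qr}}4=\Omega(\ell^6)$, and there are $O(\ell^4)$ sets of four elements.

**Many cores.** Assume $\rho(\hat x)\le\frac27-\varepsilon$. Fix $k$ with $\frac57\cdot\frac{k+1}{k-1}<\frac57+\frac\varepsilon2$. By averaging, at least a fraction $\varepsilon/2$ of the $k$-subsets of $V$ have at least a fraction $\frac57+\frac\varepsilon2$ of their pairs open. Each of these contains a core, by Lemma 4.5(1).

A set of $h$ elements lies in $\binom{n-h}{k-h}$ of the $k$-subsets. So for some $h\in\{3,6\}$, there are $\Omega(n^h)$ cores with $h$ elements, and $\Omega(n^h)$ of them have the same type. Apply Lemma 4.6, and let $\ell:=\lfloor n^{1/5}\rfloor$.

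**All blocks are chains.** If $h=3$, Prop. 4.3 applies. If $h=6$, consider the three chains of either open triple. If there are no ones between them, they form a side. Otherwise, one of them contains no zero, by Lemma 3.1(2), and is a side by itself. So Prop. 4.4 applies.

**Some block $W$ is an antichain.** For every element $w$ of a core, there are elements $a,b$ of the core such that $ab$ is open and $\{w,a\}$, $\{w,b\}$ are free. Let $A,B$ be the corresponding blocks. If both are chains, restrict $W$ to the projection of $R$ and apply Prop. 4.2.

Otherwise, we may assume that $B$ is an antichain, because reversing all pairs exchanges the roles of $A$ and $B$ and preserves representability. There are $\Omega(\ell^3)$ triples in $A\times B\times W$ of the type of $(a,b,w)$. By (C), there are $p_1,\dots,p_4\in A$ and a set $D\subseteq B\times W$ of size $\Omega(\ell^2)$ such that all combinations have this type. Restrict $B$ and $W$ to the elements that occur in $D$. All pairs in $D$ are free.

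If $b<a$ in this type, then $B$ contains no zero, by Lemma 3.1(2) applied to $\{p_1\}$ and $B$. So all pairs in $B$ are open. Prop. 4.1 applies with four elements of $B$ as hubs and the rest as $S$.

Otherwise, $p_1,\dots,p_4$ satisfy the condition on hubs for all of $B\cup W$, but this set need not be an antichain. By Lemma 4.6(1), we can write $\{B,W\}=\{L,H\}$ so that $H\times L$ contains no ones. View $D$ as a bipartite graph between $L$ and $H$. By convexity, there are $\Omega(\ell^3)$ triples $(p,q,r)$ with $p\in L$ and distinct neighbors $q,r\in H$. As $H$ is an antichain, $qr$ is open or a zero.

- Suppose $qr$ is open in at least half of these triples. By (C), Prop. 4.1 applies with four hubs in $L$ and with their common neighborhood in $H$ as $S$.
- Suppose $qr$ is a zero in at least half of them. Fix a $q$ that occurs in $\Omega(\ell^2)$ of these. Let $L'$ be its neighborhood, and let $H':=\{r\in H\mid qr\text{ is a zero}\}$. If $p<r$ for some $p\in L'$ and $r\in H'$, then (1) would make $qp$ a zero, although it is open. So $S:=L'\cup H'$ is an antichain. It contains $\Omega(\ell^2)$ pairs of $D$, and Prop. 4.1 applies with the hubs $p_1,\dots,p_4$.

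**Only zeros.** Let $\rho(\hat x)\le\frac12-\varepsilon$ and suppose there are no ones. The averaging argument above and Lemma 4.5(2) give $\Omega(n^3)$ open triples. Apply (C), and let $S$ consist of the elements of the resulting pairs. Since $V$ is an antichain, Prop. 4.1 applies.

**Only ones.** Let $\rho(\hat x)\le\frac12-\varepsilon$ and suppose there are no zeros. At least a fraction $2\varepsilon$ of the unordered pairs are incomparable and hence free. Apply Lemma 4.6 with $h=2$. If a block is an antichain, all its pairs are open, and Prop. 4.1 applies within it. Otherwise, the two blocks are sides, and Prop. 4.4 applies.

All choices above can be made by exhaustive search in polynomial time. ∎

### Proof of Prop. 5.1

(1) A set of arcs between the halves is a completion if and only if it contains no two arcs $pq,qr$ with $p\ne r$. Any two such arcs cross between the halves in opposite directions. So the completions are the stable sets of a bipartite graph. Their convex hull is described by the edge inequalities and the bounds $0\le x\le1$.

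(2) The completions correspond to partitions of the chain into intervals, and thus to paths from $0$ to $n$ in the transitive tournament on $\{0,\dots,n\}$. The completion is an affine function of the characteristic vector of the path, so the flow formulation of this path problem proves the claim. ∎

### Proof of Thm. 5.2

Write $C=\{1,\dots,4m\}$ and $A_i=\{a_{i,1}<\dots<a_{i,m}\}$, with indices $i$ modulo 3.

**Step 1: Encoding.** For a completion and $j\in C$, the *record* of $j$ consists of
$$\beta(j):=\min\{j'\in C\mid j\lesssim j'\},\quad d_i(j):=|\{a\in A_i\mid a\lesssim j\}|,\quad u_i(j):=|\{a\in A_i\mid j\not\lesssim a\}|$$
for all $i$. Thus
$$j\lesssim j'\iff j'\ge\beta(j),\qquad a_{i,p}\lesssim j\iff p\le d_i(j),\qquad j\lesssim a_{i,p}\iff p>u_i(j).$$
The relation from $A_i$ to $A_{i+1}$ is encoded by a monotone lattice path $\Pi_i$ from $(0,0)$ to $(m,m)$. We have $a_{i,p}\lesssim a_{i+1,q}$ if and only if the $p$-th horizontal step precedes the $q$-th vertical step.

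Records and paths encode a completion if and only if the following conditions hold for all $i$ and $j$.

- **(E1)** $\beta(1)=1$. For $j<4m$, either $j$ and $j+1$ have the same record, or $\beta(j+1)=j+1$. Moreover, $d_i$ and $u_i$ are non-decreasing, and $d_i(j)\le u_i(j+1)$ whenever $\beta(j+1)=j+1$.
- **(E2)** $d_i(j)\le u_i(j)+1$. Moreover, $d_{i+1}(j)=0$ or $u_i(j)=m$.
- **(E3)** There are $r_0,r_1,r_2$ such that each $\Pi_i$ contains $(0,r_{i+1})$ and $(r_i,m)$.
- **(E4)** For each of the following three *demands*, $\Pi_i$ contains a point $(p,q)$ that satisfies it:
  - (a) $p\le u_i(j)$ and $q\ge u_{i+1}(j)$;
  - (b) $p\ge d_i(j)$ and $q\le u_{i+1}(j)$;
  - (c) $p\le d_i(j)$ and $q\ge d_{i+1}(j)$.

To see this, classify the implications $v\lesssim v'\lesssim v''\Rightarrow v\lesssim v''$ by the chains containing $v,v',v''$.

- (E1) expresses those with at least two elements in $C$.
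- (E2) expresses the patterns $(A_i,C,A_i)$ and $(A_{i+1},C,A_i)$.
- The pattern $(A_{i-1},A_i,A_{i+1})$ has a zero as its conclusion. It says that no element of $A_i$ is both above an element of $A_{i-1}$ and below an element of $A_{i+1}$. This is (E3), where one can take for $r_i$ the number of elements of $A_i$ below some element of $A_{i+1}$.
- The demands (a), (b), (c) express $(C,A_i,A_{i+1})$, $(A_i,C,A_{i+1})$ and $(A_i,A_{i+1},C)$, respectively.

All other implications have a zero among their premises or hold by the form of the encoding.

**Step 2: A dynamic program.** Regard an encoding as four sequences of *items*. The items of the first sequence are the records. The items of the others are the $2m+1$ points of $\Pi_i$, each stored together with its neighbors on the path. A path item *witnesses* a demand if one of its stored points satisfies it.

Each item has polynomially many possible values. (E1), (E2) and the property of being a lattice path are conditions on single or consecutive items. We call these the *local conditions*. The vector $x$ is a constant plus a sum of contributions of the individual items.

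Let $K$ be a sufficiently large absolute constant. A *plan* divides each sequence into at most $K$ intervals and *pins* the values of at most $K$ items. The pinned items must include both ends of every interval and points as in (E3), and they must satisfy the local conditions among themselves.

Given a plan, put one head on the first item of each interval. A state stores the plan and, for each head, its position and the value of its item. For a head on $C$, it also stores which of the nine demands of the current record are marked. There are two kinds of moves:

- Mark an unmarked demand that is witnessed by a pinned item or by an item under a head.
- Advance one head by one item within its interval, choosing a value consistent with the local conditions and the pins. A head on $C$ may advance only when all nine demands are marked, and its marks are then cleared.

A state is final if all heads are at the ends of their intervals and all current demands are marked. Add a source joined to the initial states of all plans, and a sink reached from all final states. This gives an acyclic digraph of polynomial size.

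Every source–sink path visits each item exactly once and, by Step 1, yields a completion. This completion is an affine function of the characteristic vector of the path. We show below that every completion arises. Then a longest path computation solves the problem, and the flow polytope of the digraph projects onto $\operatorname{conv}X_V[\hat x^{(m)}]$.

**Step 3: Witnesses.** Fix a completion and numbers $r_i$ as in (E3). We compare points of $\Pi_i$ by their position on the path. Define

- $Q_i(j)$ as the last point of $\Pi_i$ with $p\le d_i(j)$ and $q\le u_{i+1}(j)$;
- $P_i(j)$ as the first point of $\Pi_i$ with $p\ge d_i(j)$ and $q\ge u_{i+1}(j)$.

Both are non-decreasing in $j$. The points satisfying (b) form a non-empty subpath that starts in column $d_i(j)$ and ends in row $u_{i+1}(j)$. Hence $Q_i(j)$ lies in this column, $P_i(j)$ lies in this row, $Q_i(j)\le P_i(j)$, and *every point from $Q_i(j)$ to $P_i(j)$ satisfies* (b).

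*The item $P_i(j)$ witnesses* (a). Indeed, by (E4), the first point in row $u_{i+1}(j)$ satisfies (a). If $P_i(j)$ is not this point, its predecessor lies in the same row and has $p\le d_i(j)-1\le u_i(j)$, by (E2).

*The item $Q_i(j)$ witnesses* (c). Indeed, the last point in column $d_i(j)$ satisfies (c). If $Q_i(j)$ is not this point, its successor lies in the same column and has $q\ge u_{i+1}(j)+1\ge d_{i+1}(j)$.

Next, define the following intervals of $C$:
$$C^-:=\{j\mid u_i(j)<r_i\text{ for some }i\},\qquad C^+:=C\setminus C^-,$$
$$L_i:=\{j\mid u_i(j)<r_i,\ u_{i+1}(j)\ge r_{i+1}\},\qquad H_i:=\{j\mid d_i(j)\le r_i,\ d_{i+1}(j)>r_{i+1}\}.$$
The set $C^-$ is an initial segment. If $j\notin L_i$, one of the two points in (E3) satisfies (a). If $j\notin H_i$, one of them satisfies (c).

*The six intervals $L_i,H_i$ are pairwise disjoint, with $L_i\subseteq C^-$ and $H_i\subseteq C^+$.* By definition, $L_i\subseteq C^-$ and $L_i\cap L_{i+1}=H_i\cap H_{i+1}=\emptyset$. Any two distinct indices modulo 3 are consecutive. It remains to exclude that $d_k(j)>r_k$ and $u_i(j)<r_i$ for some $i,k$. This would give
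$$a_{k,r_k+1}\lesssim j\lesssim a_{i,r_i}.$$
For $k\in\{i,i+1\}$, the outer pair is a zero. For $i=k+1$, the relation contradicts $(r_k,m)\in\Pi_k$.

Let $Q_i^*$ and $P_i^*$ be the values of $Q_i$ and $P_i$ at the last element of $C^-$. If $C^-$ is empty, let both be $(0,0)$. We pin these points and the points in (E3). For each $i$, we introduce *links* as follows.

- Link $j\in C^-$ to $P_i(j)$ if $j\in L_i$ or $P_i(j)<Q_i^*$.
- Link $j\in C^+$ to $Q_i(j)$ if $j\in H_i$ or $Q_i(j)>P_i^*$.

*Every demand of $j$ is witnessed by a pinned item or by an item linked to $j$.* For (a) and (c), this follows from the preceding paragraphs. For (b), it is clear if $j$ has a link to $\Pi_i$. If it has none, monotonicity gives $Q_i(j)\le Q_i^*\le P_i(j)$ for $j\in C^-$, and $Q_i(j)\le P_i^*\le P_i(j)$ for $j\in C^+$.

**Step 4: A plan and a schedule.** Divide $C$ into intervals by cutting at the boundaries of $C^-$ and of all $L_i$ and $H_i$. On $\Pi_i$, take the items from $Q_i^*$ to $P_i^*$ as one *middle* interval. Divide the rest into *outer* intervals as follows. For the last element $j$ of each interval of $C$, cut directly after $P_i(j)$ if $P_i(j)<Q_i^*$, and directly after $Q_i(j)$ if $Q_i(j)>P_i^*$. Pin the ends of all intervals, and discard the links to pinned path items. The numbers of intervals and pins are bounded by an absolute constant, so this is a plan.

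Consider the graph whose nodes are the intervals, two being adjacent if a link joins them. We claim that it is a forest.

An outer interval before $Q_i^*$ has links only of the form $(j,P_i(j))$. Suppose it has links to elements $j<j'$ from different intervals of $C$, and let $j''$ be the last element of the interval of $j$. Then $P_i(j)\le P_i(j'')\le P_i(j')$. So $P_i(j'')$ belongs to the outer interval and is its last item. Hence $P_i(j')=P_i(j'')$ is pinned, a contradiction. The same argument with $Q_i$ applies after $P_i^*$. Thus every outer interval has degree at most 1.

The middle interval of $\Pi_i$ has links only to $L_i\cup H_i$. These three sets are disjoint, so every interval of $C$ is adjacent to at most one middle interval. The graph therefore has no cycle.

The links between two adjacent intervals are given by one non-decreasing function. So the advances of their two heads can be interleaved in such a way that each linked pair is under the heads at some moment. Since the graph is a forest, we can list the intervals so that each has at most one neighbor earlier in the list. Insert the advances of each head into the schedule in turn, respecting the required interleaving with this neighbor.

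In the resulting schedule, every demand is witnessed while a head is on its record, and we mark it at that moment. This gives a source–sink path that yields the given completion. ∎
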